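# The Price of Phase Modulation for Low-Rank Atomic Gauges

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A real atomic gauge can be extended to complex signals by letting each entry of each atom rotate by a phase in an interval $[-\delta,\delta]$. We ask whether this preserves tractability when the atoms are signed rank-one matrices. It does not: the modulated nuclear norm is NP-hard to evaluate for every fixed $0<\delta<\pi$ with rational cosine. We then determine how close a tractable gauge can come. For rank-one atoms restricted to the edges of a graph, a semidefinite gauge is within an explicit factor $\kappa\approx1.194$ of the modulated gauge. Unless P = NP, no polynomial-time convex gauge achieves a smaller factor for all graphs and all phase bounds. For the nuclear norm alone, the corresponding factor lies between $1.112$ and $1.161$. At $\delta=\pi/2$, the worst-case loss of the semidefinite gauge for the nuclear norm is exactly $\max_{0\le s<1}(1+s)/(2\lambda(s))$, where $\lambda(s)$ is the persistence exponent of a Gaussian autoregressive process. Our results also improve the factor $\pi/2$ known for the largest spectral norm in an interval matrix.

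**INDEX TERMS** Atomic norm, computational complexity, interval matrices, low-rank recovery, semidefinite programming.

## I. INTRODUCTION

A signal built from a few elements of a known collection $\mathcal A$ of atoms can often be recovered from few linear measurements. One minimizes the gauge of the convex hull of $\mathcal A$ among the signals that agree with the data [1]. This is useful only when the gauge can be computed.

Arrieta and Sing-Long [2] adapted this method to complex signals with structured magnitude. They replace a real collection $\mathcal A$ by
$$\mathcal A_\Theta=\{M_\theta a:\ \theta\in\Theta,\ a\in\mathcal A\},\qquad (M_\theta a)_k=e^{i\theta_k}a_k,$$
where $\Theta$ is a product of intervals. They derive convex programs for the resulting gauge and conclude that its complexity is comparable to that of the real gauge.

For atoms with entries of both signs, their programs have one constraint per atom, written in terms of its positive and negative parts. This is harmless for a finite list. Rank-one matrices, however, form an infinite collection that is tractable for spectral reasons, and splitting entries by sign does not respect the spectrum. Two examples are:

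1) *The nuclear norm:* The atoms are the matrices $uv^\top$ with $\|u\|_2,\|v\|_2\le1$ [3]. A modulated atom is a complex image whose magnitude has rank one.
2) *The minimum-trace gauge:* The atoms are the off-diagonal parts of the matrices $uu^\top$, as in factor analysis [4]. Modulation models an unknown phase error on each cross-correlation.

*Does such a gauge remain tractable after modulation? If not, how close to it can a tractable gauge be?* We study rank-one atoms restricted to the edges of a graph, which covers both examples, and obtain the following answers.

1) *Intractability:* The modulated nuclear norm is tractable at $\delta=0$ and $\delta=\pi$. It is NP-hard at every $\delta$ in between with rational cosine (Theorem 1).
2) *The exact price:* A semidefinite gauge is always within a factor $\kappa\approx1.194$. Unless P = NP, no polynomial-time convex gauge improves this constant for all graphs and all phase bounds. The hard instances have small phases, so the price does not vanish as $\delta\to0$. For the nuclear norm the price lies between $1.112$ and $1.161$ (Theorems 2 and 3).
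3) *Phases in a half circle:* At $\delta=\pi/2$ we find the exact worst-case loss of the semidefinite gauge, both for general graphs and for the nuclear norm (Theorem 4).

The closest earlier work concerns interval matrices, since the dual of the modulated gauge turns out to be a worst-case eigenvalue over such a matrix. Problems of this kind are known to be NP-hard [5], and a related stability margin is hard to approximate [6]. These results do not apply directly, because a fixed phase bound forces every interval to have a minimum relative width.

On the dual side, our relaxation is the matrix cube relaxation of Ben-Tal and Nemirovski [7]. Their theorem bounds its loss by $\pi/2$; see also [8]. That theorem covers more general perturbations and rescales only the widths, but to our knowledge $\pi/2$ was also the best factor known for the problems studied here.

Our proofs borrow several ideas. Rounding by functions of Gaussian projections comes from [9], [10], and the preprocessing in the bipartite case is in the spirit of Krivine [11]. Tangent-line arguments and Gaussian gap instances were used for Max-Cut by O'Donnell and Wu [12]. The decoding step in Lemma 3 is a robust version of the one in [13], [14].

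Section II fixes notation. Section III computes the dual of the modulated gauge and shows it is intractable. Section IV introduces the semidefinite gauge and establishes its optimality. Section V treats $\delta=\pi/2$, Section VI gives two extensions, and Section VII lists open questions. All proofs are collected at the end.

## II. PRELIMINARIES

We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum. Absolute values and inequalities between vectors or matrices are entrywise. We write $X\succeq0$ when $X$ is positive semidefinite, $\|\cdot\|$ for the spectral norm of a matrix, and $J_n$ for the $n\times n$ matrix with all entries $1/n$. Complex spaces carry the real inner product $\operatorname{Re}\sum_k z_k^*w_k$.

Throughout, $g$ is a standard Gaussian variable, $\gamma$ is its law, and $\beta=\mathbb E|g|=\sqrt{2/\pi}$. Norms and inner products of functions are those of $L^2$ of the underlying probability measure. Let $T_sf(x)=\mathbb Ef(sx+\sqrt{1-s^2}\,g)$. If standard Gaussians $g,g'$ are jointly Gaussian with correlation $s$, then
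$$\mathbb Ef(g)f(g')=\langle f,T_sf\rangle=\sum\nolimits_{k\ge0}\hat f_k^2s^k,\tag{1}$$
where $\hat f_k$ are the coefficients of $f$ in the orthonormal Hermite basis. In particular, this quantity is at least $(\mathbb Ef(g))^2$ when $f$ is even.

## III. MODULATED RANK-ONE ATOMS

### A. THE ATOMIC SET

Let $G$ be a simple graph with vertices $1,\dots,n$ and edge set $E$. We consider
$$\mathcal A=\{(2u_iu_j)_{ij\in E}:\ \|u\|_2\le1\},\qquad\Theta=\prod\nolimits_{e\in E}[-\delta_e,\delta_e],$$
with $\delta_e\in[0,\pi]$. Let $C\subset\mathbb C^E$ be the convex hull of $\mathcal A_\Theta$, let $\rho$ be its gauge, and let $\sigma$ be its support function.

Complete bipartite graphs give the *modulated nuclear norm*. Complete graphs give the *modulated minimum-trace gauge*.

### B. THE SUPPORT FUNCTION

As in [2], let $\varphi_e(z)=\max_{|\theta|\le\delta_e}\operatorname{Re}\{e^{-i\theta}z\}$. To $z\in\mathbb C^E$ we associate symmetric matrices $A,B$ that vanish outside $E$ and satisfy
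$$A_e=\tfrac12(\varphi_e(z_e)-\varphi_e(-z_e)),\qquad B_e=\tfrac12(\varphi_e(z_e)+\varphi_e(-z_e)).$$

*Lemma 1: We have $B\ge0$ and*
$$\sigma(z)=\max_{\|u\|_2\le1}Q(u),\qquad Q(u):=u^\top Au+|u|^\top B|u|.\tag{2}$$
*If $0<\delta_e<\pi$, then as $z_e$ ranges over $\mathbb C$ the pair $(A_e,B_e)$ ranges over exactly the cone*
$$B_e\ge\tan^2(\delta_e/2)\,|A_e|.\tag{3}$$
*If $G$ is bipartite and $A,B$ now denote the off-diagonal blocks, then*
$$\sigma(z)=\max_{\|u\|_2,\|v\|_2\le1}u^\top Av+|u|^\top B|v|,\tag{4}$$
*and one may take $u=v$ when both blocks are positive semidefinite.*

### C. INTRACTABILITY

A substitute for $\rho$ in a recovery problem should itself be convex. This motivates the following definition.

*Definition 1: Fix a class of graphs and $\delta\in(0,\pi)$ with rational cosine, and let $\delta_e=\delta$ for all $e$. A tractable $c$-approximation is a family of convex, positively homogeneous functions $\tilde\rho$, one for each graph, such that $\tilde\rho\le\rho\le c\tilde\rho$ and $\tilde\rho$ can be evaluated at rational points in time polynomial in the input size and the number of digits requested.*

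In this setting we write $\tau=\tan^2(\delta/2)$.

*Lemma 2: Suppose a tractable $c$-approximation exists, and fix $\varepsilon>0$. Given a graph in the class and rational symmetric $A,B$ supported on its edges with $B\ge\tau|A|$, one can compute in polynomial time a number in $[\sigma-\varepsilon,c\sigma+\varepsilon]$, where $\sigma$ is the maximum in (2).*

*Theorem 1: For every $\delta\in(0,\pi)$ with rational cosine, evaluating the modulated nuclear norm is NP-hard. Moreover, there is $c_\delta>1$ such that it has no tractable $c_\delta$-approximation unless P = NP.*

Theorem 1 does not affect the formulas in [2]. It shows that the comparison of complexities made there does not extend to infinite collections of signed atoms.

## IV. THE OPTIMAL TRACTABLE GAUGE

### A. A SEMIDEFINITE GAUGE

*Definition 2: For $x\in\mathbb C^E$, let $\hat\rho(x)$ be the optimal value of*
$$\begin{aligned}\underset{X,\,x^\pm,\,\alpha^\pm}{\text{minimize}}\quad&\operatorname{tr}X\\ \text{subject to}\quad&X\succeq0,\qquad x=x^+-x^-,\\ &|x_e^\pm|\le\alpha_e^\pm,\qquad\operatorname{Re}x_e^\pm\ge\alpha_e^\pm\cos\delta_e,\\ &\alpha_e^+-\alpha_e^-=2X_{ij},\qquad\alpha_e^++\alpha_e^-\le2\sqrt{X_{ii}X_{jj}},\end{aligned}$$
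*where the last two lines hold for every $e=ij\in E$.*

This is a semidefinite program with one block of order $n$ and $O(|E|)$ second-order cone constraints. Data constraints or a proximal term can be added to it directly.

We have $\operatorname{Re}\{z_e^*x_e\}\le\alpha_e^+\varphi_e(z_e)+\alpha_e^-\varphi_e(-z_e)$, with equality for suitable $x_e^\pm$. Since $B\ge0$, the unit ball of $\hat\rho$ therefore has support function
$$\hat\sigma(z)=\max_{X\succeq0,\ \operatorname{tr}X\le1}\ \sum\nolimits_{i,j}\Big(A_{ij}X_{ij}+B_{ij}\sqrt{X_{ii}X_{jj}}\Big).\tag{5}$$
Taking $X=uu^\top$ gives $\sigma\le\hat\sigma$, that is, $\hat\rho\le\rho$. Likewise, $\rho\le c\hat\rho$ is equivalent to $\hat\sigma\le c\sigma$.

The two gauges coincide at both extremes. If all $\delta_e=0$, then $B=0$ and (5) has a maximizer of rank at most one. If all $\delta_e=\pi$, then $A=0$ and $u_i=\sqrt{X_{ii}}$ attains (5).

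### B. APPROXIMATION

*Definition 3: Let $t\in(0,1)$ be the unique solution of $\mathbb E(t\vee|g|)=1$, and let $q=\mathbb P(|g|>t)$. Define*
$$\kappa:=\mathbb E(t\vee|g|)^2=t+q.$$

The last equality holds because $\kappa-t=\mathbb E\,|g|(|g|-t)_+=q$. Numerically, $t\approx0.727$, $q\approx0.467$ and $\kappa\approx1.194$.

*Theorem 2: For every graph and all $\delta_e\in[0,\pi]$,*
$$\hat\rho\le\rho\le\kappa\hat\rho.$$
*If the graph is bipartite, then $\rho\le1.161\,\hat\rho$.*

### C. OPTIMALITY

*Theorem 3: Assume P $\ne$ NP. For every $\varepsilon>0$ there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ with rational cosine:*

1) *the modulated minimum-trace gauge has no tractable $(\kappa-\varepsilon)$-approximation;*
2) *the modulated nuclear norm has no tractable $(2/(1+\beta)-\varepsilon)$-approximation, where $2/(1+\beta)>1.112$.*

Thus $\kappa$ is the exact price of modulation over all graphs and all phase bounds. The bound $\delta_0$ does not depend on the size of the graph.

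## V. PHASES IN A HALF CIRCLE

At $\delta=\pi/2$ the cone (3) becomes $B_e\ge|A_e|$, and the loss is governed by an eigenvalue problem on the half-line.

*Definition 4: For $0\le s<1$, let $K_s$ be the compression of $T_s$ to the functions supported on $(0,\infty)$, and let $\lambda(s)=\|K_s\|$. Define*
$$\kappa_\star:=\sup_{0\le s<1}\frac{1+s}{2\lambda(s)}.$$

The operator $K_s$ is compact, and $\lambda(s)$ is a simple eigenvalue with a positive eigenfunction [15, Sec. 3.1]. The number $\lambda(s)$ is known as the persistence exponent of the Gaussian process $Y_{k+1}=sY_k+g_k$: the probability that this process stays positive for $N$ steps is $\lambda(s)^{N+o(N)}$ [15].

*Theorem 4: If $\delta_e\ge\pi/2$ for all $e$, then $\rho\le\kappa_\star\hat\rho$ for every graph. For the modulated nuclear norm with $\delta=\pi/2$, no smaller constant is valid in all dimensions. Moreover, $1.072<\kappa_\star<1.088$.*

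The optimal rounding replaces the sign function of Goemans and Williamson [9] by the odd extension of the principal eigenfunction of $K_s$ at the maximizing $s$.

## VI. EXTENSIONS

### A. WIDE INTERVALS

The loss vanishes at least quadratically as the intervals fill the circle.

*Proposition 1: If $\delta_e\ge\delta>0$ for all $e$, then $\rho\le(1+0.211\cot^2(\delta/2))\,\hat\rho$.*

### B. INTERVAL MATRICES

*Corollary 1: Consider the real matrices $Z$ with $|Z-A|\le B$, for given rational $A$ and $B\ge0$.*

1) *Their largest spectral norm is approximated within $1.161$ by the bipartite form of (5). It is NP-hard to approximate within any constant below $2/(1+\beta)$.*
2) *If $A,B,Z$ are symmetric with zero diagonal, their largest eigenvalue is approximated within $\kappa$ by (5). It is NP-hard to approximate within any constant below $\kappa$.*

## VII. CONCLUSION AND FUTURE WORK

Phase modulation makes low-rank gauges intractable, but a semidefinite gauge stays within twenty percent of them. Unless P = NP, its constant cannot be improved uniformly over graphs and phase bounds.

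Three questions remain open. We have not determined the exact threshold for the nuclear norm within $[1.112,1.161]$. For a fixed $0<\delta<\pi$, we know the exact loss of $\hat\rho$ only at $\delta=\pi/2$. Finally, Theorem 4 concerns this particular relaxation, and we have not shown that improving on $\kappa_\star$ is NP-hard.

## PROOFS

### A. PROOF OF LEMMA 1

Maximizing over $\theta_e$ turns the contribution of the edge $e=ij$ into
$$2|u_iu_j|\,\varphi_e(\operatorname{sign}(u_iu_j)z_e)=2A_eu_iu_j+2B_e|u_iu_j|.$$
This proves (2). Formula (4) follows by homogeneity, as the maximum of $2\|u\|_2\|v\|_2$ under $\|u\|_2^2+\|v\|_2^2\le1$ is one. The last claim follows from $2u^\top Av\le u^\top Au+v^\top Av$ and the same inequality for $B$.

We now drop the index $e$. The function $\varphi$ is the support function of $D=\{w:|w|\le1,\ \operatorname{Re}w\ge\cos\delta\}$. Hence $B\ge0$, and $B>0$ if $\delta>0$ and $z\neq0$. Inequality (3) is equivalent to
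$$\varphi(\mp z)+\cos\delta\,\varphi(\pm z)\ge0.$$
If $\cos\delta\ge0$, this holds because $1$ and $\cos\delta$ belong to $D$. If $\cos\delta<0$, it holds because $|\cos\delta||z|\le\varphi(z)\le|z|$.

The points $z=\pm1$ are mapped to the two boundary rays of the cone, since $\varphi(1)=1$ and $\varphi(-1)=-\cos\delta$. Continuity along the unit circle and homogeneity give the whole cone. ∎

### B. PROOF OF LEMMA 2

The set $C$ contains $\pm D$ in each coordinate. It therefore contains the centered ball of radius $\sin(\delta\wedge\frac\pi2)/\sqrt{|E|}$, and it lies in the ball of radius $\sqrt2$. The unit ball $\tilde C$ of $\tilde\rho$ satisfies $C\subset\tilde C\subset cC$.

For a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership [16, Sec. 4.3]. We can thus compute the support function of $\tilde C$, which lies between $\sigma$ and $c\sigma$, to any accuracy.

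By Lemma 1 some $z$ realizes $(A,B)$, and bisection on the argument of each $z_e$ finds a point that realizes them to any accuracy. This suffices because (2) is Lipschitz in $(A,B)$. ∎

### C. PROOF OF THEOREM 1

Let $L$ be the Laplacian of a cubic graph on $n$ vertices, and let $\mu=\max_{s\in\{\pm1\}^n}s^\top Ls/n$. This is $4/n$ times the size of a maximum cut. Since Max-Cut is APX-hard on cubic graphs [17], there is $\varepsilon_0>0$ such that estimating $\mu$ within $\varepsilon_0$ is NP-hard.

Use in (4) the blocks $A=L$ and $B=\tau|L|+bJ_n$, where $b\ge108/\varepsilon_0$ is a fixed integer. Both are positive semidefinite, and $\|L\|\le\||L|\|=6$. Sign vectors give $\sigma\ge b+6\tau+\mu$.

Conversely, let $u$ be a unit vector with sign vector $s$. Write $|u|=\alpha\mathbf 1/\sqrt n+y$ with $y\perp\mathbf 1$. Then $\|u-\alpha s/\sqrt n\|_2=\|y\|_2$, so
$$Q(u)\le\mu+12\|y\|_2+6\tau+b(1-\|y\|_2^2)\le b+6\tau+\mu+36/b.$$
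Also $\sigma\le b+6\tau+6$. Let $c_\delta=1+\varepsilon_0/(3(b+6\tau+6))$. By Lemma 2 with $\varepsilon=\varepsilon_0/3$, a tractable $c_\delta$-approximation would estimate $\mu$ within $\varepsilon_0$. The same reduction applies to an algorithm that evaluates $\rho$ itself. ∎

### D. PROOF OF THEOREM 2

Let $X$ attain (5). Write $X_{ij}=d_id_js_{ij}$, where $d_i=\sqrt{X_{ii}}$ and $(s_{ij})$ is a correlation matrix. Since $Q(u)\le\sigma\|u\|_2^2$, the bound $\hat\sigma\le c\sigma$ follows once we find a random vector $u$ with
$$\mathbb EQ(u)\ge\hat\sigma,\qquad\mathbb E\|u\|_2^2\le c.\tag{6}$$
As $B\ge0$, the first condition holds if $\mathbb Eu_iu_j=X_{ij}$ and $\mathbb E|u_iu_j|\ge d_id_j$ on every edge.

*General graphs:* Let $(g_i)$ be centered Gaussian with covariance $(s_{ij})$. Given $(g_i)$, draw independent signs $\epsilon_i$ with means $g_i/(t\vee|g_i|)$, and set
$$u_i=d_i\,\epsilon_i\,(t\vee|g_i|).$$
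For $i\ne j$, conditional independence gives $\mathbb Eu_iu_j=d_id_j\mathbb Eg_ig_j=X_{ij}$. The function $t\vee|x|$ is even with mean one, so (1) gives $\mathbb E|u_iu_j|\ge d_id_j$. Finally, $\mathbb E\|u\|_2^2=\kappa\operatorname{tr}X\le\kappa$.

*Bipartite graphs:* Let $\mathcal C$ be the set of off-diagonal blocks of correlation matrices. It is compact, convex and symmetric, and it contains the block $S$ of $(s_{ij})$.

The function $h(x)=(\operatorname{sign}x-\beta x)/\sqrt{1-\beta^2}$ is odd, has norm one, and is orthogonal to $x$. For $Y\in\mathcal C$ define $N(Y)_{ij}=\langle h,T_{Y_{ij}}h\rangle$. Then $N(Y)\in\mathcal C$, since it is a block of the correlation matrix of variables $h(g_i)$.

Let $\omega=0.0805$. The continuous map $Y\mapsto(S-\omega N(Y))/(1+\omega)$ sends $\mathcal C$ to itself. By Brouwer's theorem, some $Y\in\mathcal C$ satisfies
$$(1+\omega)Y+\omega N(Y)=S.$$
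Take jointly Gaussian standard variables $(g_i)$ whose covariance has off-diagonal block $Y$. Set $u_i=d_if(g_i)$, where $f(x)=\sqrt{1+\omega}\,x+\sqrt\omega\,h(x)$. By (1), $\mathbb Eu_iu_j=X_{ij}$ on every edge. Furthermore, $|f|$ is even and
$$\mathbb E|f(g)|\ge\mathbb Ef(g)\operatorname{sign}g=\beta\sqrt{1+\omega}+\sqrt{\omega(1-\beta^2)}>1.$$
Hence $\mathbb E|u_iu_j|\ge d_id_j$. Since $\|f\|^2=1+2\omega=1.161$, the theorem follows. ∎

### E. PROOF OF THEOREM 3

We reduce from Smooth Label Cover. An instance consists of a regular graph on a vertex set $W$ and a map $\pi_{e,v}:[\ell]\to[\ell']$ for each edge $e$ and endpoint $v$. A labeling $(i_v)$ satisfies $e=vv'$ if $\pi_{e,v}(i_v)=\pi_{e,v'}(i_{v'})$.

We use the following result of [13], as stated in [14, Thm. 2.1]. For all $\zeta,\chi>0$ there are constants $\ell,\ell',\Delta$, with $\Delta$ depending only on $\zeta$, such that it is NP-hard to distinguish satisfiable instances (YES) from those in which every labeling satisfies less than a fraction $\zeta$ of the edges (NO). This holds for instances in which:

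- (i) every fiber of every $\pi_{e,v}$ has at most $\Delta$ elements;
- (ii) for each $v$ and $i\ne j$, at most a fraction $\chi$ of the edges at $v$ have $\pi_{e,v}(i)=\pi_{e,v}(j)$;
- (iii) any fraction $\omega$ of the vertices spans at least a fraction $\omega^2/2$ of the edges.

Fix a rational $\eta\in(0,1/2)$, and choose in this order
$$\zeta=\frac{\eta^{18}}{1024},\qquad R=\frac{16\Delta^2}{\eta^6},\qquad\chi=\frac{\eta^6}{8R^2},\qquad\xi=\frac{\eta^{10}}{128}.$$
Constants in $O(\cdot)$ below are absolute.

Give $\Omega=W\times\{\pm1\}^\ell$ the uniform measure. For $p:\Omega\to\mathbb R$, let $a_v=\mathbb E_y[p(v,y)y]\in\mathbb R^\ell$ and $\Pi p(v,y)=\langle a_v,y\rangle$. Let $\Sigma_{e,v}:\mathbb R^\ell\to\mathbb R^{\ell'}$ sum the coordinates over each fiber of $\pi_{e,v}$. Define a positive semidefinite matrix $\mathcal L$ by
$$\langle p,\mathcal Lp\rangle=\|p-\Pi p\|^2+\mathbb E_{e=vv'}\|\Sigma_{e,v}a_v-\Sigma_{e,v'}a_{v'}\|_2^2.$$
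Since $|\langle y,y'\rangle|\le\ell$, $\|\Sigma_{e,v}y\|_2\le\ell$, and the graph is regular,
$$\||\mathcal L|\|\le\Lambda:=1+\ell+4\ell^2.$$
This bound does not depend on $|W|$. In the YES case, $p(v,y)=y_{i_v}$ satisfies $|p|=1$ and $\mathcal Lp=0$. For the NO case we need the following auxiliary lemma.

*Lemma 3: In the NO case, suppose that $|p|\le m$, $\|m\|\le1$ and $\langle p,\mathcal Lp\rangle\le\xi$. Then*
$$\mathbb E|p|\le\beta+O(\eta),\qquad q\|p\|^2+t(\mathbb Em)^2\le1+O(\eta).$$

*Proof of Lemma 3:* Partition $W$ into four sets:

- $W_1$, where $\|a_v\|_2>1/\eta$;
- $W_2$, where $\|a_v\|_2\le\eta$;
- $W_3$, the remaining vertices with $\|a_v\|_\infty\ge\eta^2$;
- $W_4$, all other vertices.

Since $\mathbb E_v\|a_v\|_2^2\le1$, the set $W_1$ has measure at most $\eta^2$.

We claim that $W_3$ has measure less than $\eta^3$. Otherwise, by (iii), it spans at least a fraction $\eta^6/2$ of the edges. For $v\in W_3$ let
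$$I_v=\{i:|a_v(i)|\ge\eta^2/4\},\qquad I_v'=\{i:|a_v(i)|\ge\eta^2/(4\Delta)\}.$$
Then $|I_v|\le16/\eta^6$ and $|I'_v|\le R$.

Discard the edges on which $\pi_{e,v}$ is not injective on $I'_v$ for some endpoint $v\in W_3$. By (ii), these form a fraction at most $\chi R^2=\eta^6/8$. Discard also the edges with $\|\Sigma_{e,v}a_v-\Sigma_{e,v'}a_{v'}\|_2>\eta^2/4$. By Markov's inequality, these form a fraction at most $16\xi/\eta^4=\eta^6/8$.

Let $e=vv'$ be a remaining edge inside $W_3$. Pick $i$ with $|a_v(i)|\ge\eta^2$ and put $j=\pi_{e,v}(i)$. By (i) and injectivity, $|(\Sigma_{e,v}a_v)_j|\ge3\eta^2/4$. Hence $|(\Sigma_{e,v'}a_{v'})_j|\ge\eta^2/2$. The fiber $\pi_{e,v'}^{-1}(j)$ has at most one element of $I'_{v'}$, and its other elements contribute at most $\eta^2/4$. It therefore meets $I_{v'}$.

Labeling each $v\in W_3$ by a uniform element of $I_v$ now satisfies, on average, a fraction at least $(\eta^6/4)(\eta^6/16)^2=\zeta$ of the edges. This contradiction proves the claim. Consequently,
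$$\mathbb E_v\|a_v\|_2\mathbf 1_{W\setminus W_4}\le3\eta,\qquad\mathbb E_v\|a_v\|_2^2\mathbf 1_{W_2\cup W_3}\le2\eta,\qquad\|p-\Pi p\|\le\eta.\tag{7}$$

For $v\in W_4$, the Rademacher sum $g_v=\langle a_v,y\rangle/\|a_v\|_2$ has variance one and coefficients of magnitude at most $\eta$. By the $L^1$ Berry–Esseen theorem [18], its Wasserstein distance to $g$ is at most the sum of the cubed magnitudes of its coefficients. Thus
$$|\mathbb Eh(g_v)-\mathbb Eh(g)|\le\eta\operatorname{Lip}(h)\tag{8}$$
for every Lipschitz $h$. The first assertion follows from (7) and (8) with $h(x)=|x|$.

For the second, define a weight $w\ge t$ on $\Omega$ by
$$w=1/\eta\ \text{ on }W_1,\qquad w=1\ \text{ on }W_2\cup W_3,\qquad w=t\vee|g_v|\ \text{ on }W_4.$$
By (8) and the definition of $t$, we have $\mathbb Ew\le1+O(\eta)$. The Cauchy–Schwarz inequality gives
$$t(\mathbb Em)^2\le\mathbb Ew\cdot\mathbb E[m^2t/w]\le\mathbb E[m^2t/w]+O(\eta).$$
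Using $\|m\|\le1$, $m\ge|p|$ and (7), we obtain
$$1-t(\mathbb Em)^2\ge\mathbb E[(\Pi p)^2(1-t/w)]-O(\eta).$$
On $W_1$ we have $1-t/w\ge1/2\ge q$. For $v\in W_4$, (8) with $h(x)=|x|(t\wedge|x|)$ gives
$$\mathbb E_y[g_v^2(1-t/w)]=1-\mathbb Eh(g_v)=\mathbb E|g|(|g|-t)_++O(\eta)=q+O(\eta).$$
By (7), it follows that $1-t(\mathbb Em)^2\ge q\|p\|^2-O(\eta)$. ∎

*Proof of Theorem 3, part 1:* Let $A_0=qI-(2/\xi)\mathcal L$, so that $\||A_0|\|\le\Lambda':=1+2\Lambda/\xi$. Consider
$$\max\{\langle p,A_0p\rangle+t(\mathbb Em)^2:\ |p|\le m,\ \|m\|\le1\}.\tag{9}$$
In the YES case this equals $q+t=\kappa$. In the NO case it is at most $1+O(\eta)$. Indeed, Lemma 3 applies when $\langle p,\mathcal Lp\rangle\le\xi$, and otherwise the objective is at most $\kappa-2<0$.

To remove the diagonal, we replace each point of $\Omega$ by $N=\lceil\Lambda'/\eta\rceil$ copies. Let $n=N|\Omega|$, assume $\tau\le\eta/\Lambda'$, and set
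$$A=A_0\otimes J_N,\qquad B=tJ_n+\tau|A|.$$
For $\|u\|_2\le1$, let $p$ and $m$ be the averages of $\sqrt n\,u$ and $\sqrt n\,|u|$ over the copies. They are feasible for (9), and $Q(u)$ differs from the objective in (9) by at most $\eta$. The YES solution arises in this way.

All diagonal entries of $A$ and $B$ are $O(\eta)$. Deleting them changes $\max Q$ by $O(\eta)$, and so does replacing $q$ and $t$ throughout by rationals within $\eta$. We obtain an instance on a complete graph with $B\ge\tau|A|$ for which it is NP-hard to distinguish $\sigma\ge\kappa-O(\eta)$ from $\sigma\le1+O(\eta)$. Taking $\eta$ small and applying Lemma 2 proves part 1.

*Proof of Theorem 3, part 2:* Fix $j$ with $(1-\xi/\Lambda)^j\le\eta$, and assume $\tau\le2^{-j}\eta$. Use in (4) the blocks
$$A=(I-\mathcal L/\Lambda)^j,\qquad B=J_{|\Omega|}+\tau|A|.$$
Since $\||A|\|\le2^j$, the term $\tau|A|$ contributes at most $\eta$. Without it both blocks are positive semidefinite. Hence $\sigma$ is within $\eta$ of
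$$\max_{\|p\|\le1}\ \langle p,Ap\rangle+(\mathbb E|p|)^2.$$
In the YES case this equals $2$.

In the NO case, let $P$ be the spectral projection of $\mathcal L$ for $[0,\xi]$, and let $s\in\{\pm1\}^\Omega$ be the sign of $p$. Then $A\preceq P+\eta I$, and
$$\|Pp\|^2+\langle s,p\rangle^2\le1+\|Ps\|,$$
because $\|P+P'\|\le1+\|PP'\|$ for orthogonal projections $P,P'$. Lemma 3, applied to unit vectors $p'$ in the range of $P$ with $m=|p'|$, gives $\|Ps\|\le\beta+O(\eta)$. Thus $\sigma\le1+\beta+O(\eta)$, and Lemma 2 completes the proof. ∎

### F. PROOF OF THEOREM 4

For a function $a$ supported on $(0,\infty)$, let $m(x)=a(|x|)$ and $f(x)=m(x)\operatorname{sign}x$. Define
$$H(s):=4\langle a,T_sa\rangle=\langle m,T_sm\rangle+\langle f,T_sf\rangle=\sum\nolimits_kc_ks^k.\tag{10}$$
Here $c_k=\hat m_k^2$ for even $k$ and $c_k=\hat f_k^2$ for odd $k$. Since $\|m\|^2=2\|a\|^2$, we have $2\lambda(s)=\sup_aH(s)/\|m\|^2$. We need three auxiliary lemmas.

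*Lemma 4: The supremum defining $\kappa_\star$ is attained at some $r\in(0.05,0.7)$, and $1.072<\kappa_\star<1.088$.*

*Proof of Lemma 4:* Each $H$ is convex on $[0,1]$, so $\lambda$ is convex. Hence $\psi(s)=2\lambda(s)/(1+s)$ is continuous on $(0,1)$ and its sublevel sets are intervals.

If $\|m\|=1$, then
$$H(s)\le s^2+s^3+(1-s^2)\langle m,1\rangle^2+(s-s^3)\langle m,|x|\rangle^2.$$
The unit vectors $1$ and $|x|$ have inner product $\beta$. Computing the top eigenvalue of this rank-two form at $s=0.4$ gives
$$\psi(0.4)\le\frac{0.224+\frac12\big(1.176+\sqrt{0.504^2+1.12896\,\beta^2}\big)}{1.4}<0.9323.$$

For lower bounds, $m=1$ gives $\psi(0.05)\ge1/1.05>0.95$. The function $m=b+|x|$ has $\|m\|^2=b^2+2b\beta+1$ and
$$H(s)=b^2(1+\beta^2\arcsin s)+2b\beta(1+s)+s+\beta^2\big(\sqrt{1-s^2}+s\arcsin s\big).$$
Taking $b=1$ gives $\psi(0.7)>0.9335$. So $\psi$ attains its minimum in $(0.05,0.7)$, and $\kappa_\star>1.072$.

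For $b=2$, the tangent to $H$ at $s=1/2$ lies above $7.535(1+s)$ on $[0,1]$, while $\|m\|^2<8.192$. Hence $\kappa_\star<1.088$. ∎

For the next two lemmas, $a$ is the positive eigenfunction of $K_r$ for $\lambda=\lambda(r)$, normalized by $\|m\|^2=\kappa_\star$.

*Lemma 5: We have $\sum_{k\text{ even}}kc_k\le(3+4r+3r^2)\,c_2$.*

*Proof of Lemma 5:* On $(0,\infty)$ we have $a=T_ra/\lambda$. So $a$ is smooth up to the origin, $a(0^+)>0$, and $w=a'$ is square integrable there. It follows that $m$ is absolutely continuous, with
$$\|m'\|^2=\sum\nolimits_{k\text{ even}}kc_k,\qquad\langle m',x\rangle^2=2c_2.$$

Let $w_0(x)=\exp(-r^2x^2/(2(1-r^2)))$. Differentiating the eigenvalue equation gives $w=bw_0+(r/\lambda)K_rw$, where $b>0$ comes from the jump of $a$ at the origin. Since $\|(r/\lambda)K_r\|=r<1$,
$$w=b\sum\nolimits_{j\ge0}(r/\lambda)^jK_r^jw_0.\tag{11}$$

Consider the cone of positive square-integrable functions $h$ on $(0,\infty)$ such that $h/w_0$ is nondecreasing and $h(x)/x$ is nonincreasing. It contains $w_0$, and we claim that $K_r$ preserves it. With $\nu=N(0,1-r^2)$,
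$$K_rh(x)=w_0(x)\int_0^\infty e^{rxy/(1-r^2)}h(y)\,d\nu(y),$$
so $K_rh/w_0$ is nondecreasing. Next,
$$\frac{K_rh(x)}x=\mathbb E\Big[\frac{h(Y_x)}{Y_x}\Big]\cdot\mathbb E\Big(r+\frac{\sqrt{1-r^2}}{x}\,g\Big)_+,$$
where $Y_x>0$ has law proportional to $ye^{rxy/(1-r^2)}d\nu(y)$. The first factor is nonincreasing because $Y_x$ is stochastically increasing in $x$. The second is nonincreasing by Jensen's inequality. This proves the claim, and (11) places $w$ in the cone.

Put $h=w/x$ and $h_0=b'w_0/x$, with $b'>0$ chosen so that $\int_0^\infty(h_0-h)x^2d\gamma=0$. The ratio $h_0/h$ is nonincreasing. Thus $h_0-h$ is nonnegative before some point $x_0$ and nonpositive after it. Since $h_0+h$ is nonincreasing,
$$\int_0^\infty(h_0^2-h^2)x^2d\gamma=\int_0^\infty(h_0-h)\big(h_0+h-(h_0+h)(x_0)\big)x^2d\gamma\ge0.$$
Therefore
$$\frac{\|m'\|^2}{\langle m',x\rangle^2}\le\frac{\mathbb Ew_0(g)^2}{(\mathbb E|g|w_0(g))^2}=\frac{\pi}{2(1-r^2)\sqrt{1-r^4}}.$$

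It remains to show that
$$(3+4r+3r^2)(1-r^2)\sqrt{1-r^4}\ge\pi\qquad\text{for }r\in[0.05,0.7].$$
The logarithms of the three factors have second derivatives at most $2/9$, $-2$ and $0$, so the product is log-concave. It exceeds $3.19$ at both endpoints, and hence on the whole interval. ∎

*Lemma 6: We have $H(s)\ge1+s$ for all $s\in[-1,1]$.*

*Proof of Lemma 6:* On $[0,1)$, both $H(s)$ and $1+s$ are at most $2\kappa_\star\lambda(s)$, with equality at $s=r$. The function $\lambda$ is differentiable at $r$, being a simple isolated eigenvalue of an analytic family [19, Ch. VII]. Hence $H(r)=1+r$ and $H'(r)=1$. Convexity settles the case $s\ge0$.

For $y\in[0,1]$, let $F(y)=H(-y)-1+y$. Subtracting the tangent at $r$ from (10) term by term gives
$$F(y)=\sum\nolimits_{k\ge2}c_kF_k(y),\qquad F_k(y)=(-y)^k+kr^{k-1}y+(k-1)r^k.$$
Moreover $F(1)=H(-1)=\|m\|^2-\|f\|^2=0$. Now
$$F_k(y)-y^3F_k(1)\ge\begin{cases}(1+4r+3r^2)\,y^2(1-y)&k=2,\\ y^3-y^k\ge0&k\ge3\text{ odd},\\ y^k-y^3\ge-ky^2(1-y)&k\ge4\text{ even}.\end{cases}$$
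The first line uses $y-y^3\ge2y^2(1-y)$ and $1-y^3\ge3y^2(1-y)$. Summing and applying Lemma 5,
$$F(y)=F(y)-y^3F(1)\ge y^2(1-y)\Big[(3+4r+3r^2)c_2-\sum\nolimits_{k\text{ even}}kc_k\Big]\ge0.$$
This proves the lemma. ∎

*Proof of Theorem 4, upper bound:* By Lemma 1, $B\ge|A|$; this includes edges with $\delta_e=\pi$, where $A_e=0$. With $d_i$ and $s_{ij}$ as in the proof of Theorem 2, let $(g_i)$ be centered Gaussian with covariance $(s_{ij})$, and set $u_i=d_if(g_i)$. Then
$$\mathbb EQ(u)=\sum\nolimits_{i,j}d_id_j\Big[\frac{B_{ij}+A_{ij}}2H(s_{ij})+\frac{B_{ij}-A_{ij}}2H(-s_{ij})\Big].$$
By Lemma 6 this is at least $\sum_{i,j}d_id_j(B_{ij}+A_{ij}s_{ij})=\hat\sigma$. Since $\|f\|^2=\kappa_\star$, (6) holds with $c=\kappa_\star$.

*Proof of Theorem 4, lower bound:* We work on $\mathbb R^N$ with the standard Gaussian measure, still denoted $\gamma$. Let $T^\pm=(T_r\pm T_{-r})/2$. These positive semidefinite operators apply $T_r$ to the even and the odd part of a function, respectively.

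Take a finite partition into cells $\Omega_i$ of positive measure, with $L^2$-normalized indicators $e_i$. Use in (4) the blocks
$$A_{ij}=\langle e_i,T^-e_j\rangle,\qquad B_{ij}=\langle e_i,T^+e_j\rangle.$$
Since $T_r$ and $T_{-r}$ preserve positivity, $B\ge|A|$. By Lemma 1 these blocks come from some $z$ with $\delta=\pi/2$, and we may take $u=v$.

We first bound $\sigma(z)$. Identify $u$ with $\sum_iu_ie_i$. Let $p$ be the odd part of $u$ and let $m$ be the even part of $|u|$. Then $|p|\le m$, $\|m\|\le1$, and the objective equals
$$\langle p,T_rp\rangle+\langle m,T_rm\rangle.$$
This is convex in $p$. Moreover, $p$ is an average of odd functions of modulus $m$: on $\{x_1>0\}$ take $m\operatorname{sign}(p-\omega m)$ with $\omega$ uniform in $[-1,1]$, and extend oddly. We may therefore assume $|p|=m$. The objective then equals $4\langle p_+,T_rp_+\rangle$, where $\|p_+\|^2\le1/2$ and $\gamma(p_+>0)\le1/2$.

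Borell's inequality [20] states that $\langle\mathbf 1_U,T_r\mathbf 1_V\rangle$ does not decrease when $U$ and $V$ are replaced by half-spaces of the form $\{x_1>\text{const}\}$ with the same measures. Integrating over level sets, we may replace $p_+$ by the nondecreasing function of $x_1$ with the same distribution. That function vanishes for $x_1<0$. Hence $\sigma(z)\le2\lambda(r)$.

We now bound $\hat\sigma(z)$ from below. Let $\phi:\mathbb R^N\to\mathbb R^N$ be equal to a unit vector $\phi_i$ on each cell $\Omega_i$. Assign the vector $\sqrt{\gamma(\Omega_i)/2}\,\phi_i$ to both row $i$ and column $i$. The Gram matrix of these vectors has trace one, so (5) gives
$$\hat\sigma(z)\ge1+\sum\nolimits_k\langle\phi^{(k)},T^-\phi^{(k)}\rangle\ge1+r\sum\nolimits_k\langle\phi^{(k)},x_k\rangle^2,$$
where $\phi^{(k)}$ are the coordinates of $\phi$.

Choose partitions along which $\phi\to x/\|x\|_2$ in $L^2$. The last sum tends to $(\mathbb E\|x\|_2)^2/N$, which tends to one as $N\to\infty$. Thus $\hat\sigma(z)/\sigma(z)$ comes arbitrarily close to $(1+r)/(2\lambda(r))=\kappa_\star$. ∎

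### G. PROOF OF PROPOSITION 1

With $(g_i)$ centered Gaussian of covariance $(s_{ij})$, set $u_i=d_i\operatorname{sign}g_i$. Then $\|u\|_2\le1$ and $\mathbb Eu_iu_j=\frac2\pi d_id_j\arcsin s_{ij}$. Since $|s-\frac2\pi\arcsin s|\le0.211$ on $[-1,1]$, (3) gives
$$\hat\sigma\le\sigma+0.211\cot^2(\delta/2)\,d^\top Bd.$$
Multiplying the $d_i$ by independent uniform signs shows that $d^\top Bd\le\sigma$. ∎

### H. PROOF OF COROLLARY 1

The maximum of $u^\top Zv$ over $|Z-A|\le B$ is $u^\top Av+|u|^\top B|v|$. For symmetric data and $u=v$, it is attained at a symmetric $Z$. The two quantities in the corollary are therefore (4) and (2). The proof of Theorem 2 uses only $B\ge0$, and the proof of Theorem 3 establishes the hardness gaps directly for (2) and (4). ∎
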